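# Onset and shape of the periodic peaks in the density of states on a random lattice of large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian of a random graph with mean connectivity $q$, letting the number of sites tend to infinity first and then $q\to\infty$. We prove that the peaks of period $1/q$ in the density of relaxation rates $\lambda$ appear at $|\lambda-1|\sim\sqrt{\log q/q}$. We compute exactly the periodic profile that connects the smooth band to a comb of peaks with Poisson weights. This profile depends on one parameter and is real analytic, so the emerging peaks are neither Dirac masses nor power-law singularities. In the band and throughout the crossover, the spectral measure of the limiting tree is absolutely continuous up to a vanishing fraction of its mean weight. For large $q$, the onset of the peaks is therefore not a mobility edge.

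---

A particle hopping on a random graph is a simple model of relaxation in a medium with purely geometrical disorder. It was proposed as a picture of motion in the configuration space of a glass [1], and Bray and Rodgers [2] studied it as a sparse random matrix problem. The relaxation rates $\lambda$ are the eigenvalues of the Laplacian divided by the mean connectivity $q$. Biroli and Monasson [3] computed them for $q=20$. They found a smooth band flanked by regularly spaced peaks, each with the weight of the sites of one connectivity, and they placed the mobility edges about where the peaks begin.

The available approximations disagree about these peaks. The single defect approximation of [3] gives Dirac masses, while Dean's scheme [4] gives rounded peaks. Fortin [5] obtained a sum over complex replica saddle points, which has period $1/q$ and diverges like a power at each peak. He asked where the period comes from, and whether the true peaks are Dirac masses or power laws.

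The large-$q$ theory has so far described the centre of the band. On the scale $|\lambda-1|=O(q^{-1/2})$ the density is the free convolution of a Gaussian and a semicircle [6,7]. Corrections are computed in [8], and a local law for $q$ growing like a power of the number of sites is proved in [9]. None of these results shows the peaks. For the adjacency matrix, Arras and Bordenave [10] proved that the limiting tree has absolutely continuous spectrum at large $q$, and [11] finds an absolutely continuous part in the averaged measure for all $q>1$. Cauchy-shaped peaks were recently found for graphs with sparsely attached subgraphs [12]. Here we answer Fortin's questions in the limit of large $q$, in the region where the peaks emerge, and we determine the spectral type there.

We join each pair of $N$ sites with probability $q/N$ and write $L=D-A$ for the Laplacian. We use the energy $E=q\lambda$, so that the period is $1$. As $N\to\infty$, the eigenvalue distribution of $L$ converges to $\nu=\mathbb E\mu$ [13]. Here $\mu$ is the spectral measure at the root for the Laplacian of the Galton–Watson tree with Poisson$(q)$ offspring, an essentially self-adjoint operator [14]. The weight of extended states is measured by $\nu^{ac}=\mathbb E\mu^{ac}\le\nu$, the average of the absolutely continuous part of $\mu$. Put

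$$p_k=e^{-q}\frac{q^k}{k!},\qquad h_k=\sum_{j\ne k}\frac{p_j}{j-k},\qquad E_k=k(1-h_k).\tag{1}$$

To define the profile, fix $a>0$ and consider the equations, for $m\ge1$,

$$\varphi_m=\Phi_m(\zeta,\varphi):=\exp\Big(2\pi im\zeta-2\pi^2am-a\sum_{n\ge1}B_{mn}\varphi_n\Big),\qquad B_{mn}=2\pi\sqrt{\frac mn}\,J_1(4\pi\sqrt{mn}),\tag{2}$$

where $J_1$ is the Bessel function. Iteration from $\varphi=0$ gives a unique solution in formal power series of $y=e^{2\pi i\zeta-2\pi^2a}$. Write $\sum_m\varphi_m=\sum_nP_n(a)y^n$. The $P_n$ are polynomials, beginning with

$$P_1=1,\qquad P_2=1-aB_{11},\qquad P_3=1-a(B_{12}+B_{21})+\tfrac32a^2B_{11}^2 .$$

The profile is

$$\rho_a(x)=1+2\sum_{n\ge1}P_n(a)\,e^{-2\pi^2an}\cos2\pi nx.\tag{3}$$

**Theorem 1.** *Let $q\to\infty$, with $E$ or $k$ depending on $q$.*

*(i) (Band.) Suppose $\sqrt q\,e^{-(E-q)^2/2q}\to\infty$. Then $\nu(E+\cdot)$ and $\nu^{ac}(E+\cdot)$, divided by $\nu([E,E+1])$, both converge vaguely to Lebesgue measure.*

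*(ii) (Crossover.) Suppose $qp_k\to a\in(0,\infty)$. Then $p_k^{-1}\nu(E_k+\cdot)$ and $p_k^{-1}\nu^{ac}(E_k+\cdot)$ both converge to $\rho_a(x)\,dx$, in total variation on every bounded interval.*

*(iii) (Comb.) Suppose $qp_k\to0$ and $k/q\to\lambda\in(0,\infty)$. Then $p_k^{-1}\nu(E_k+\cdot)$ converges vaguely to $\sum_{j\in\mathbb Z}\lambda^{-j}\delta_j$.*

**Theorem 2.** *For every $a>0$ the series (3) converges, and $\rho_a$ is real analytic and strictly positive. Uniformly in $x$, we have $\rho_a(x)\to1$ as $a\to\infty$, and*

$$\rho_a(x)=\sum_{j\in\mathbb Z}\frac{a}{(x-j)^2+\pi^2a^2}+O(a^{-1/2})\qquad\text{as }a\to0 .$$

By (6) and (8) below, case (ii) takes place at

$$(E_k-q)^2=q\big(\log q+2-\log(2\pi a^2)+o(1)\big),\tag{4}$$

on both sides of the band. While $a$ changes by a fixed factor, the energy passes through a number of periods of order $\sqrt{q/\log q}$.

The quantity $qp_k$ is the mean number of neighbours of connectivity $k$ of a given site. Neighbours whose connectivity is far from $k$ only shift the energy from $k$ to $E_k$. The others form a tree in which each site has a Poisson$(a)$ number of children at each integer value of the potential. This tree is invariant under an integer shift of the energy, which explains the period.

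Several ingredients of the proof have earlier forms. The Bessel kernel in (2) is a discrete version of those in the integral equations of [2,8]. The logarithmic divergence in Lemma 4 goes back to Abou-Chacra, Anderson and Thouless [15]; Aizenman and Warzel [16] proved delocalization by resonances for potentials with a density. The stability argument in the band is modelled on Biane's [17]. The use of a Fredholm determinant to discard exceptional energies is borrowed from Bordenave and Guionnet [18].

We now begin the proofs. We pass freely to subsequences. The ratios $k/q$ and $E/q$ stay in a compact subset of $(0,\infty)$, and the constants $C,c>0$ may depend on this set and on $a$.

We use three standard facts about holomorphic maps $f$ from the upper half plane $\mathbb C^+$ to its closure. First, the Schwarz–Pick lemma gives $f(z)-f(z_0)=O(\operatorname{Im}f(z_0))$ and $\operatorname{Im}f(z)\asymp\operatorname{Im}f(z_0)$ at bounded hyperbolic distance. Second, pointwise convergence of such maps on $\{\operatorname{Im}z\ge1\}$ implies vague convergence of their measures. Third, with $\varpi(dx)=dx/\pi(1+x^2)$, Kolmogorov's inequality holds:

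$$\int|f(x+i\eta)|^{1/2}\,\varpi(dx)\le C|f(i)|^{1/2},\qquad0<\eta\le1 .$$

It follows because $\operatorname{Re}(f/i)^{1/2}$ is harmonic and comparable to $|f|^{1/2}$.

Let $\Gamma(z)$ be the root Green function of the tree Laplacian with $1$ added to the diagonal at the root. Let $\Gamma_1,\Gamma_2,\dots$ be independent copies, and let $d_i$ be the number of children of the root in copy $i$. Put

$$S_j=\Gamma_1+\dots+\Gamma_j,\qquad W_j=z-j+S_j .$$

If the root has $j$ children, the Schur complement formula shows that the Green function of $L$ has the law of $-1/W_j$, and $\Gamma$ has the law of $1/(1-W_j)$. Thus

$$g(z):=\int\frac{\nu(dE)}{E-z}=\sum_jp_j\,\mathbb E\frac{-1}{W_j},\qquad M(z):=\mathbb E\Gamma=\sum_jp_j\,\mathbb E\frac1{1-W_j}.\tag{5}$$

We need some estimates on the Poisson weights. Set $\tau=|k-q|/\sqrt q$ and $\ell=\sqrt q/(1+\tau)$. By Stirling's formula,

$$p_k\le Cq^{-1/2}e^{-c\tau^2}\ \ (0\le k\le Cq),\qquad p_k\sim(2\pi q)^{-1/2}e^{-\tau^2/2}\ \ (\tau=O(\log q)).\tag{6}$$

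The relation $p_{j+1}/p_j=q/(j+1)$ gives $p_j\le C^{|j-k|}p_k$ for all $j$, and $p_j/p_k=e^{O(|j-k|/\ell)}$ for $|j-k|\le C\ell$. For $r\ge0$ and $u\ge\frac12$ we then have

$$q\sum_{|j-k|\ge r}\frac{p_j}{(j-k)^2+u^2}\le\frac{Cqp_k}{r+u}+\frac C{\tau^2}.\tag{7}$$

Indeed, the indices $|j-k|\le\ell$ give the first term. Those with $|j-k|\ge|k-q|/2$ give at most $4\tau^{-2}$, and the rest give at most $C\sqrt q\,e^{-c\tau^2}/\ell$. If $\tau$ is bounded, then $p_j\le Cp_k$ and the last term of (7) can be dropped. The same bound holds with $jp_j=qp_{j-1}$ in place of $qp_j$. Finally,

$$h_k\sim\frac1{q-k}\qquad\text{if }\tau\to\infty.\tag{8}$$

The indices $|j-k|\ge|k-q|/2$ give this value by bounded convergence. The others, paired as $k\pm r$, contribute $O(\tau^2q^{-1/2}e^{-c\tau^2})$, because $|p_{j+1}-p_j|\le C\tau q^{-1}e^{-c\tau^2}$ in that range.

**Lemma 1.** *Let $z=E+i\eta$ with $1\le\eta\le C$. Put*

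$$\omega=\frac z{1-M},\qquad w_j=\mathbb EW_j=(1-M)(\omega-j),\qquad b=q\operatorname{Im}M,\qquad Q=q\sum_j\frac{p_j}{|j-\omega|^2}.$$

*Then $M=o(1)$ and, for $s\in\{0,1\}$,*

$$\mathbb E|s-W_j|^{-2}\asymp|w_j|^{-2},\qquad\mathbb E(s-W_j)^{-1}=-w_j^{-1}+O(|w_j|^{-2}).\tag{9}$$

*Moreover,*

$$M(1-M)=\sum_j\frac{p_j}{j-\omega}+O\Big(\frac Qq\Big),\qquad g=M+O\Big(\frac Qq\Big),\qquad Q\asymp q\,\mathbb E|\Gamma|^2\le b,\tag{10}$$

$$\operatorname{Im}\omega=(1+o(1))(\eta+bE/q),\qquad(1+o(1))\,b=Q\,(\operatorname{Im}\omega+O(1)).\tag{11}$$

*Proof.* Since $\eta\ge1$, we have $|\Gamma|^2\le\operatorname{Im}\Gamma\le1$. So $\xi_j=W_j-w_j$ is a sum of independent centred variables bounded by $2$, with total variance at most $j\operatorname{Im}M\le|w_j|$. As $|w_j|\ge1$, this gives $\|\xi_j\|_4^2\le C|w_j|$.

Put $u=s-w_j$ and $X=(s-W_j)^{-1}$. Then $|u|\asymp|w_j|$, $|X|\le1$, and

$$X=\frac1u+\frac{\xi_j}{u^2}+\frac{\xi_j^2X}{u^2}.$$

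Hence $\|X\|_2\le C/|u|$, and therefore $|\mathbb E\xi_j^2X|\le C$. This proves (9), the lower bound being Jensen's inequality.

It follows that $|M|^2\le C\sum_jp_j|w_j|^{-2}$. Fix a small $\delta>0$. If $|1-M|\ge\delta$, then $|w_j|\ge\max(1,\delta|j-\operatorname{Re}\omega|)$, and the sum is $O(\max_jp_j)$. Otherwise $|w_j|\ge E/2$ for $j\le2q$. In both cases $M=o(1)$. Now (10) follows from (5) and (9). Taking imaginary parts in the definition of $\omega$ and in the first equation of (10) gives (11). ∎

**Lemma 2.** *Suppose that $qp_k$ is bounded, so that $\tau\to\infty$, and put $\theta_k=qp_k+\tau^{-2}$. Then, locally uniformly in $\zeta\in\mathbb C^+$,*

$$M(E_k+\zeta)=h_k+O(\theta_k/q),\qquad w_k(E_k+\zeta)=\zeta+O(\theta_k).$$

*Also $E_{k+1}-E_k=1+O(\theta_k)$, and any $E$ with $|\operatorname{Re}\omega(E+i)-k|\le1$ satisfies $E=E_k+O(1)$.*

*Proof.* Such an $E$ exists, since $\operatorname{Re}\omega(E+i)=(1+o(1))E$ is continuous in $E$. At $E+i$, equations (7) and (11) give

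$$b\le CQ\operatorname{Im}\omega\le Cqp_k+C\tau^{-2}(1+b).$$

So $b\le C\theta_k$. Consequently $\omega=k+O(1)$, $Q\le C\theta_k$ and $|M|^2\le C\theta_k/q$.

Replacing $\omega$ by $k$ in the terms $j\ne k$ of (10), we obtain $M(E+i)=h_k+O(\theta_k/q)$. Thus $w_k=E-E_k+i+O(\theta_k)$. Since $w_k=(1-M)(\omega-k)=O(1)$, we get $E=E_k+O(1)$. The Schwarz–Pick lemma transfers the estimate on $M$ to $E_k+\zeta$, and the estimate on $w_k$ follows.

Finally, (7) gives $h_{k+1}-h_k=O(\theta_k/q)$ and (8) gives $h_{k+1}=O(\theta_k)$. These bound $E_{k+1}-E_k-1$. ∎

We first show that the band is flat. Let $E$ be as in (i), evaluate all quantities at $z=E+i$, and put $k=\lfloor\operatorname{Re}\omega\rfloor$, so that $k/q\to1$. We have $qp_k\to\infty$. Otherwise Lemma 2 and (8) would give $|E-q|\ge|k-q|$, and (6) would bound $\sqrt q\,e^{-(E-q)^2/2q}$ by $Cqp_k$.

Since $cqp_k/(1+b)^2\le Q\le Cb$, we get $b\to\infty$. Then (11) gives $\operatorname{Im}\omega\sim b$ and $Q\to1$. By (7) and (6), $b\le Cqp_k\le C\ell$. The terms $|j-k|\le b$ of $Q$ then show that $b\asymp qp_k$.

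Let primes denote values at $z'=E+\zeta$, with $\zeta$ fixed and $\operatorname{Im}\zeta\ge1$. Since $b'\asymp b$, we also have $Q'\to1$. Put $\alpha_j=1/(j-\omega)$ and $\Theta=q\sum_jp_j\alpha_j\alpha_j'$. Then $|\Theta|\le1+o(1)$ and

$$\operatorname{Re}(1-\Theta)=\frac q2\sum_jp_j|\alpha_j-\bar\alpha'_j|^2+o(1)\ge\frac q2\sum_{|j-k|\le b}p_j(\operatorname{Im}\alpha_j)^2+o(1)\ge c .$$

Let $X=q(M'-M)$. The definition of $\omega$ and equation (10) give

$$\omega'-\omega=(1+o(1))X+O(1),\qquad(1+o(1))X=(\omega'-\omega)\Theta+O(1).$$

So $X=O(1)$, and $\big(qg(E+\zeta)-q\operatorname{Re}M\big)/b\to i$. With $\beta=b/\pi q$, the measure $\beta^{-1}\nu(E+\cdot)$ therefore converges vaguely to Lebesgue measure. To finish (i), it suffices to prove the matching lower bound for $\nu^{ac}$.

All our estimates near the real axis use one inequality. For any $z\in\mathbb C^+$, put

$$k'=\lfloor q/2\rfloor,\qquad Y=\operatorname{Im}S_{k'}>0,\qquad\Lambda(t)=-\log\mathbb Ee^{-tY}.$$

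The function $\Lambda$ increases continuously from $0$ to $\infty$. Since $\operatorname{Im}W_j\ge Y$ for $j\ge k'$,

$$\Lambda(t)\ge k'\,\mathbb E\big(1-e^{-t\operatorname{Im}\Gamma}\big)\ge k'\sum_{j\ge k'}p_j\,\mathbb E\Big[1-\exp\Big(-\frac{tY}{|1-W_j|^2}\Big)\Big].\tag{12}$$

**Lemma 3.** *For all $z\in\mathbb C^+$ and large $q$, $\ \mathbb E\min(1,|\Gamma(z)|^2)\le Cq^{-1}\log q$.*

*Proof.* Choose $t$ with $\Lambda(t)=\log q$. Then $\mathbb P(tY\le1)\le e/q$. When $tY>1$, the bracket in (12) is at least $\frac12\min(1,|1-W_j|^{-2})$. The indices $j<k'$ have total weight at most $e^{-cq}$. ∎

This settles (i) when $b\ge\log^2q$. Indeed, consider

$$\tilde g(z)=\sum_jp_j\,\mathbb E\frac{-1}{W_j+i}.$$

This function is bounded, so its measure $\tilde\nu$ has density $\pi^{-1}\operatorname{Im}\tilde g(\cdot+i0)$. By (9), $\tilde g=g+O(1/q)$ at the points $z'$ above, so $\beta^{-1}\tilde\nu(E+\cdot)$ also tends to Lebesgue measure. The density of $\nu^{ac}$ is $\pi^{-1}\sum_jp_j\mathbb E\operatorname{Im}(-1/W_j(\cdot+i0))$, and for $\operatorname{Im}W\ge0$ we have

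$$\operatorname{Im}\frac{-1}{W+i}\le\operatorname{Im}\frac{-1}W+C\min(1,|1-W|^{-2}).$$

By Lemma 3, $\nu^{ac}\ge\tilde\nu-Cq^{-1}\log q\,dx$, and the last term is $o(\beta)\,dx$.

We treat the rest of (i), where $b\le\log^2q$, together with (ii). In both cases $c\le qp_k\le C\log^2q$, so $\tau^2\sim\log q$. Write $z=E^\circ+\zeta$, with $E^\circ=E$ in case (i) and $E^\circ=E_k$ in case (ii). Put

$$R=\lfloor q^{1/50}\rfloor,\qquad J=\{j:|j-k|\le R\},\qquad V(\zeta)=z-k+S_{k-R}(z).$$

On $J$ we have $p_j=p_k(1+O(R^{-3}))$. For $|l|\le R$,

$$W_{k+l}=V-l+\varepsilon_l,\qquad|\varepsilon_l|\le\varepsilon:=\sum_{k-R<i\le k+R}|\Gamma_i|.\tag{13}$$

At $\zeta=i$, the estimates above give $\mathbb E|\Gamma|^2\le C/q$ and $\mathbb E|V|^2\le C\log^4q$.

In case (ii) we also split

$$V=\zeta+U+T,\qquad U=\sum_{i\le k-R}\Gamma_i1_{\{d_i\notin J\}}-kh_k,\qquad T=\sum_{i\le k-R}\Gamma_i1_{\{d_i\in J\}}.$$

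We claim that $\mathbb E|U(i)|^2\to0$. By Lemma 2, $\omega=k+O(1)$. So (9) bounds the variance of $U(i)$ by $Cq\sum_{j\notin J}p_j(j-k)^{-2}$, which tends to zero by (7). The indices in $J$ contribute $o(1/q)$ to $h_k$, by symmetry. Using (9) again,

$$\mathbb EU(i)=\frac{(k-R)h_k}{1-M}-kh_k+o(1)=O(R|h_k|+q|h_kM|)+o(1).$$

This tends to zero by (8) and Lemma 2.

Let $f_q$ be the density of $p_k^{-1}\nu^{ac}(E^\circ+\cdot)$. Then

$$f_q(x)\ge\mathbb ED_q(x+i0),\qquad D_q(\zeta)=\frac1{\pi p_k}\sum_{j\in J}p_j\operatorname{Im}\frac{-1}{W_j}.$$

Boundary values exist almost everywhere. We can therefore fix $\eta_q\to0$ so small that $D_q(x+i\eta_q)-D_q(x+i0)\to0$ in $\varpi\otimes\mathbb P$-measure. At $\zeta=x+i\eta_q$, define

$$e_q(x)=q^{1/5}\mathbb E|\Gamma|^{1/2}+R^{-1/8}\mathbb E|V|^{1/2}+\mathbb E|U|^{1/2}+\mathbb E\min\big(1,|D_q(\zeta)-D_q(x+i0)|\big),$$

omitting $U$ in case (i). Kolmogorov's inequality gives $\int e_q\,d\varpi\to0$.

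Call a sequence $x_q$ *regular* if it converges to some $x\in\mathbb R$ and $e_q(x_q)\to0$. Along such a sequence we evaluate everything at $\zeta_q=x_q+i\eta_q$. Any sets of measure bounded below, inside a fixed bounded interval, contain a regular subsequence. Hence *a function of $x$ that tends to zero along all regular sequences tends to zero in $\varpi$-measure.* Along a regular sequence, Markov's inequality gives

$$\mathbb P(|V|>\sqrt R)=o(R^{-1/8}),\qquad\mathbb P(\varepsilon>R^{-2})=o(R^{-8}).$$

Let $\Omega$ be the event that $|V|\le\sqrt R$ and $\varepsilon\le R^{-2}$. We also write, for $v\in\mathbb C^+$,

$$\mathcal P(v)=\frac1\pi\sum_{l\in\mathbb Z}\operatorname{Im}\frac1{l-v}=1+2\operatorname{Re}\sum_{m\ge1}e^{2\pi imv}.$$

In case (i), $\operatorname{Im}V\to\infty$ in probability along every regular sequence. Suppose not, so that $\Omega\cap\{\operatorname{Im}V\le K\}$ has probability at least $2\delta$ for some fixed $K$ and $\delta>0$. On this event some $j\in J$ has $|1-W_j|\le K+1$. Let $1/t$ be a median of $Y$ conditionally on the event. Then $\Lambda(t)\le1+\log(1/\delta)$. But (12) gives

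$$\Lambda(t)\ge c\,qp_k\,\delta\,\big(1-e^{-(K+1)^{-2}}\big)\to\infty,$$

a contradiction.

By (13), it follows that $D_q(\zeta_q)=\mathcal P(V)+o(1)\to1$ in probability. So $\liminf f_q(x_q)\ge1$, and $(1-f_q)_+\to0$ in measure. On the other hand, splitting the sum $Q$ at $J$ and using (7) gives $Q\le(\pi+o(1))qp_k/b+o(1)$. Since $Q\to1$, this means $\beta\le(1+o(1))p_k$. The proof of (i) is complete.

We turn to the crossover. Let $f$ be a smooth function on the closed half plane, bounded together with its derivatives, with $f(0)=0$. Set

$$F_f(v)=\sum_{l\in\mathbb Z}f\Big(\frac1{l-v}\Big),$$

summed symmetrically, omitting a term with $l=v$. Up to $O(|\gamma|^2)$, the function $f(\gamma)$ is real-linear. Hence $F_f$ is bounded, $1$-periodic, continuous off $\mathbb Z$, and has a limit as $\operatorname{Im}v\to\infty$. Its partial sum over $|l-1|\le R$ is always $O(\log R)$, and equals $F_f(v)+O(R^{-1/2})$ if $|v|\le\sqrt R$.

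Write $F_m$ for the case $f(\gamma)=e^{2\pi im\gamma}-1$. To expand it, we use the power series of the exponential and the derivatives of $\sum_l(l-v)^{-1}=i\pi(1+2\sum_{n\ge1}e^{2\pi inv})$. The constant term is $-2\pi^2m$. The coefficient of $e^{2\pi inv}$ is

$$\frac1n\sum_{r\ge1}\frac{(-4\pi^2mn)^r}{r!\,(r-1)!}=-B_{mn}.$$

Thus, for $v\in\mathbb C^+$,

$$F_m(v)=-2\pi^2m-\sum_{n\ge1}B_{mn}e^{2\pi inv},\qquad|B_{mn}|\le2\pi\sqrt m.\tag{14}$$

There is an absolute constant $c_0>0$ such that

$$\operatorname{Re}F_m(v)\le-c_0m\qquad\text{for }\operatorname{Im}v\ge0.\tag{15}$$

Indeed, every term has nonpositive real part. With $t=2\pi m$, each term with $|l-\operatorname{Re}v|\ge t+\operatorname{Im}v$ has real part at most $-ct(t+\operatorname{Im}v)|l-v|^{-2}$. These sum to at most $-ct$.

**Lemma 4.** *In case (ii), every regular sequence $x_q\to x$ has a subsequence along which $V$ converges in law to a variable $V_*$. It satisfies $\operatorname{Im}V_*>0$ almost surely, and*

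$$V_*\overset d=x+\sum_{l\in\mathbb Z}\sum_{i=1}^{N_l}\frac1{l-V_{l,i}}.\tag{16}$$

*Here the $N_l$ are Poisson$(a)$, the $V_{l,i}$ are copies of $V_*$ with real part reduced to $[0,1)$, all are independent, and the sum is symmetric.*

*Proof.* Let $\chi(\gamma)$ be either $e^{2\pi im\gamma}$ or a character $e^{i(s_1\operatorname{Re}\gamma+s_2\operatorname{Im}\gamma)}$, and put $f=\chi-1$. By independence, $\mathbb E\chi(T)=(1+u)^{k-R}$, where

$$u=\sum_{j\in J}p_j\,\mathbb Ef\Big(\frac1{1-W_j}\Big)=O(R/q).$$

For each fixed $\delta\in(0,\frac12)$,

$$(k-R)u=a\,\mathbb EF_f(V)+O\big(\mathbb P(\operatorname{dist}(V,\mathbb Z)<\delta)\big)+o(1).\tag{17}$$

To see this, replace $p_j$ by $p_k$ and discard the event $\varepsilon>R^{-2}$, at a total cost $O(R^{-2})$. Next drop $\varepsilon_l$ from (13) in every term with $|l+1-V|\ge\delta$, at cost $o(1)$. At most one other term exists, and it is bounded. Finally, replace the partial sum by $F_f$, at cost $O(R^{-1/8}\log R)$.

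For $\chi=e^{2\pi im\gamma}$, we can instead keep only the terms used to prove (15). Since $U\to0$ in probability, this gives

$$\limsup|\mathbb Ee^{2\pi imV}|\le e^{-c_0am}.$$

Extract a subsequence along which $e^{2\pi iV}$ converges in law on the closed unit disc. The moments of the limit tend to zero, so it has no atom at $1$. Hence the error in (17) disappears as $\delta\to0$, and $\mathbb EF_f(V)$ converges.

The resulting limit of the characteristic functions of $V$ is continuous at the origin, by bounded convergence. By Lévy's theorem, $V$ converges in law to some $V_*$, and

$$\mathbb E\chi(V_*)=\chi(x)\exp\big(a\,\mathbb EF_{\chi-1}(V_*)\big).\tag{18}$$

This is (16). The series there has independent terms and converges in law, hence almost surely.

Now split $V=V'+V''$, with $V'=S_{k'}-kh_kk'/(k-R)$, so that $\operatorname{Im}V'=Y$. The variable $V-\zeta_q$ is a sum of $k-R$ independent identically distributed terms, and $k'/(k-R)\to\frac12$. So the independent variables $V'$ and $V''-x$ both converge in law to the Poisson sum in (16) with $a$ replaced by $a/2$. Call the limits of $V'$ and $V''$ respectively $V'_*$ and $V''_*$.

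Suppose that $V_*$ is almost surely real. Then $Y\to0$ in probability. Modulo $1$, the law of $V_*''$ is a convolution of two laws whose Fourier coefficients are at most $e^{-c_0a|m|/4}$, by (15). Each has an analytic density, positive outside a finite set. Their convolution thus has a density bounded below by some $c_1>0$.

It follows that, for fixed $r>0$ and large $q$,

$$\mathbb E\,\#\{l\in\mathbb Z:r<|l-v'-V''|<2r\}\ge c_1r\qquad\text{whenever }0\le\operatorname{Im}v'\le r/4 .$$

The bound is uniform in $v'$ because $v'$ ranges over a compact set modulo $1$. On $\Omega$, each integer $l$ with $r<|l-V|<2r$ gives an index $j=k+l-1\in J$ with $|1-W_j|\le3r$.

We condition on $V'$ in (12). For any fixed finite set of radii whose annuli are disjoint, we obtain, uniformly in $t$,

$$\Lambda(t)\ge c_2\sum_rr\,\big(1-e^{-\Lambda(t/9r^2)}\big)-o(1),\tag{19}$$

with $c_2>0$ independent of the radii.

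Choose $t_q$ with $\Lambda(t_q)=1$. For fixed $r$, apply (19) at $t=t_q/9r^2$ with the single radius $1/9r$. This gives

$$\Lambda(t_q/9r^2)\ge c_3/r-o(1).$$

Now apply (19) at $t=t_q$ with the radii $1,2,4,\dots,2^{n-1}$. Each radius contributes at least a fixed constant $c_4>0$. So $1\ge c_4n-o(1)$, which is false for large $n$.

Hence $\mathbb P(\operatorname{Im}V_*>0)>0$. The Poisson sum in (16) then almost surely contains terms with positive imaginary part. So $V_*$, $V_*'$ and $V_*''$ lie in $\mathbb C^+$ almost surely. ∎

Put $\varphi_m^*=\mathbb Ee^{2\pi imV_*}$. By (15) and (18), $|\varphi^*_m|\le e^{-c_0am}$. Applying (14) at $V_*+i\delta$ and letting $\delta\to0$ shows that $\varphi^*=\Phi(x,\varphi^*)$.

To compute $\mathbb E\mathcal P(V_*)$, write $V_*=V_*'+V_*''$. The series for $\mathcal P$ can be averaged term by term over $V_*''$, because $\operatorname{Im}V'_*>0$. It can then be averaged over $V'_*$, because the moments of $e^{2\pi iV''_*}$ are summable. Together with (13) and Fatou's lemma, this gives

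$$\liminf f_q(x_q)\ge\mathbb E\mathcal P(V_*)=1+2\operatorname{Re}\sum_m\varphi_m^*,\qquad0<\mathbb E\mathcal P(V_*)<\infty.\tag{20}$$

We must now identify $\varphi^*$, since (2) might have several solutions at a real point. Consider the sequences $(\mathbb Ee^{2\pi imv})_{m\ge1}$, where $v$ is a random variable with imaginary part bounded away from zero. Let $\mathcal K$ be their closure in $\ell^1$. This set is convex and contains $0$. By (14) and (15),

$$|\Phi_m(\zeta,\varphi)|\le e^{-2\pi m\operatorname{Im}\zeta-c_0am}\qquad(\varphi\in\mathcal K).\tag{21}$$

For $\zeta\in\mathbb C^+$, the map $\Phi(\zeta,\cdot)$ preserves $\mathcal K$, because it sends the moments of $v$ to those of the corresponding Poisson sum shifted by $\zeta$. Its iterates from $0$ are holomorphic in $e^{2\pi i\zeta}$ and obey (21), and their Taylor coefficients stabilize. By Vitali's theorem they converge on $\mathbb C^+$ to a solution $\varphi(\zeta)\in\mathcal K$ of (2). Its Taylor series is the formal solution used in (3).

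We work in the Hilbert space $\mathcal H\subset\ell^1$ with $\|u\|^2=\sum_mm^4|u_m|^2$. Define the holomorphic functions

$$\varphi^q_m(\zeta)=\mathbb Ee^{2\pi imV(\zeta)},\qquad\psi^q(\zeta)=\Phi(\zeta,\varphi^q(\zeta))\in\mathcal K .$$

Along the subsequence of Lemma 4, both $\varphi_m^q$ and $\psi^q_m=\exp(2\pi im\zeta_q+a\mathbb EF_m(V))$ converge to $\varphi_m^*$. By (21), $\psi^q\to\varphi^*$ in $\mathcal H$. Therefore $\varphi^q_m-\psi^q_m$ and $\|\psi^q-\Phi(\zeta,\psi^q)\|$ tend to zero in $\varpi$-measure on the line $\operatorname{Im}\zeta=\eta_q$.

Since $\varphi=\Phi(\zeta,\varphi)$, we have

$$(1-K^q)(\psi^q-\varphi)=\psi^q-\Phi(\zeta,\psi^q),\qquad K^q_{mn}=-aB_{mn}\int_0^1\Phi_m\big(\zeta,\varphi+s(\psi^q-\varphi)\big)\,ds.\tag{22}$$

By (21), the trace norm of $K^q$ on $\mathcal H$ is at most $\sum_{m,n}m^2|K^q_{mn}|n^{-2}\le Ce^{-2\pi\operatorname{Im}\zeta}$. So $\Delta^q=\det(1-K^q)$ is holomorphic and uniformly bounded on $\mathbb C^+$, and $|\Delta^q|\ge\frac12$ for $\operatorname{Im}\zeta\ge C$. Subharmonicity of $\log|\Delta^q|$ gives

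$$\int\big|\log|\Delta^q(x+i\eta_q)|\big|\,\varpi(dx)\le C .$$

For trace class operators, $\|(1-K)^{-1}\|\le e^{\|K\|_1}/|\det(1-K)|$ [19, Theorem V.5.1]. Hence (22) implies that $\|\psi^q-\varphi\|\to0$ in $\varpi$-measure on the line $\operatorname{Im}\zeta=\eta_q$.

We now add $\min(1,\|\psi^q-\varphi\|)$ to $e_q$, which keeps $\int e_q\,d\varpi\to0$. From here on, $\varphi(\zeta_q)\to\varphi^*$ along regular sequences. Every real $x$ is still the limit of a regular sequence.

**Lemma 5.** *For any limit $V_*$ in Lemma 4, the operator $1-K$ with $K_{mn}=-a\varphi_m^*B_{mn}$ is invertible on $\mathcal H$.*

*Proof.* The operator $K$ is compact. If $1-K$ is not invertible, there is a nonzero sequence $c_m=O(m^2)$ with $c_n=\sum_mc_mK_{mn}$. On $\mathbb C^+$, define

$$H(v)=\sum_nc_ne^{2\pi inv},\qquad u(v)=\mathbb EH'(V_*+v)=\sum_m2\pi im\,c_m\varphi_m^*e^{2\pi imv}.$$

The function $u$ is bounded. By (14), $H=a\sum_mc_m\varphi^*_m(F_m+2\pi^2m)$. Write $\gamma_l(v)=1/(l-v)$ and $G(\gamma)=\gamma^2u(\gamma)$. Differentiating, we get

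$$H'(v)=a\sum_lG(\gamma_l(v)),\qquad u(v)=a\sum_l\mathbb E\,G(\gamma_l(V_*+v)).\tag{23}$$

The terms of (16) form a Poisson process whose intensity $\Pi$ is $a$ times the sum of the laws of the $\gamma_l(V_*)$. Their imaginary parts add up to $\operatorname{Im}V_*$, and $\int\operatorname{Im}\gamma\,d\Pi=\pi a\,\mathbb E\mathcal P(V_*)<\infty$. Use first $\operatorname{Im}\gamma_l(v)=|\gamma_l(v)|^2\operatorname{Im}v$ and then the Mecke formula [20, Theorem 4.1]:

$$\int|u(v)|\operatorname{Im}v\,\Pi(dv)=\mathbb E\Big[\operatorname{Im}V_*\;a\sum_l|G(\gamma_l(V_*))|\Big]=\int a\sum_l\mathbb E|G(\gamma_l(V_*+v))|\,\operatorname{Im}v\,\Pi(dv).$$

So the triangle inequality applied to the second formula in (23) is an equality for $\Pi$-almost every $v$. Fix such a $v$. All the terms $G(\gamma_l(V_*+v))$ then lie almost surely on one fixed ray from the origin. By (23) and continuity, $H'$ takes values in this ray on $v+\operatorname{supp}V_*$.

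By (16), $\operatorname{supp}V_*$ is stable under addition of points of $\operatorname{supp}\Pi$. If $w\in\mathbb C^+$ belongs to it, then so does $w+n/(l-w)$, for all integers $l$ and $n\ge0$. Letting $|l|\to\infty$ with $n/l$ tending to any real number shows that it contains the horizontal line through $w$.

On a horizontal line, $H'$ has mean zero over a period. Since it takes values in a ray, it vanishes on that line. Thus $H'\equiv0$ and $c=0$, a contradiction. ∎

*Proof of Theorem 2.* For any $a>0$ we can choose $k(q)$ with $qp_k\to a$, by (6). Fix $x\in\mathbb R$, a regular sequence tending to $x$, and a limit $\varphi^*$.

The map $\Phi$ is holomorphic near $(x,\varphi^*)$ in $\mathbb C\times\mathcal H$, by (14) and (21). Its derivative in $\varphi$ is the operator $K$ of Lemma 5. The implicit function theorem gives a locally unique holomorphic solution of (2) on a disc around $x$. Since $\varphi(\zeta_q)\to\varphi^*$, this solution agrees with $\varphi$ near $\zeta_q$ for large $q$, and hence on the upper half disc.

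So $\varphi$ continues analytically across the whole real axis, with $\varphi(x)=\varphi^*$. The series (3) therefore converges to an analytic function, and $\rho_a(x)=\mathbb E\mathcal P(V_*)>0$ by (20). The limit $a\to\infty$ follows from (21).

For small $a$, compare $F_m(v)$ with the symmetric integral $\int(e^{2\pi im/(s-v)}-1)\,ds$. This integral is the mean of $F_m$ over a period, namely $-2\pi^2m$. The range $|s-\operatorname{Re}v|\le\sqrt m$ contributes $O(\sqrt m)$ to both the sum and the integral. Outside this range the integrand has total variation $O(\sqrt m)$. Hence $F_m=-2\pi^2m+O(\sqrt m)$ uniformly in $v$. With (15) and (18), this gives

$$\big|\varphi_m(x)-e^{2\pi imx-2\pi^2am}\big|\le Ca\sqrt m\,e^{-cam},$$

with absolute constants. Summing over $m$, we obtain $\rho_a(x)=\mathcal P(x+i\pi a)+O(a^{-1/2})$, as claimed. ∎

*Proof of Theorem 1(ii).* By (20), $\liminf f_q(x_q)\ge\rho_a(x)$ along every regular sequence. Since $\rho_a$ is continuous and bounded,

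$$\int(\rho_a-f_q)_+\,d\varpi\to0.\tag{24}$$

It remains to bound the total mass

$$\frac1{p_k}\int\frac{\nu(E_k+dx)}{\pi(1+x^2)}=\frac{\operatorname{Im}g(E_k+i)}{\pi p_k}.$$

Use (5), and note that $\operatorname{Im}w_j\le C(1+j/q)$. By (9) and (7), the terms $|j-k|>r$ contribute at most $C/r+o(1)$. By (13), the remaining terms contribute at most

$$\mathbb E\mathcal P(V(i))+o(1)=1+2\operatorname{Re}\sum_m\varphi^q_m(i)+o(1).$$

The bounded holomorphic functions $\varphi^q_m-\varphi_m$ tend to zero in measure on the line $\operatorname{Im}\zeta=\eta_q$. By Poisson's formula they tend to zero at $i$. Also $|\varphi^q_m(i)|\le e^{-2\pi m}$. So the total mass is at most

$$1+2\operatorname{Re}\sum_m\varphi_m(i)+o(1)=\int\rho_a\,d\varpi+o(1).$$

Together with (24) and $\nu^{ac}\le\nu$, this proves both convergences in total variation. ∎

We finish with the comb. The weight $p_k$ may now be exponentially small, so we need a bound on spectral masses that is insensitive to the band.

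**Lemma 6.** *Let $S$ be the Stieltjes transform of a finite positive measure $\kappa$, and let $d\in\mathbb R$. Let $\mu_f$ be the measure with Stieltjes transform $f(z)=1/(d-z-S(z))$. There is an absolute constant $C_0$ such that $|f(E+i)|^{-1}\ge C_0(1+\operatorname{Im}S(E+i))$ implies*

$$\mu_f([E-1,E+1])\le16\,|f(E+i)|^2\,\kappa([E-3,E+3]).$$

*Proof.* On $\mathbb Ce\oplus L^2(\kappa)$, let $H$ have diagonal blocks $d$ and multiplication by $x$, with $e$ coupled to the constant function $1$. Then $\mu_f$ is the spectral measure of $e$. Let $\chi$ be the indicator of $[E-3,E+3]$. Define $H_0$, $S_0$ and $f_0$ by using the coupling $1-\chi$ instead.

On the disc $|z-E|\le2$, the function $S_0$ is holomorphic and $|S_0(z)-S(E+i)|\le C\operatorname{Im}S(E+i)$. For large $C_0$, it follows that $f_0$ and $(H_0-z)^{-1}e$ are holomorphic there, with $|f_0|\le2|f(E+i)|$. The resolvent identity reads

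$$(H-z)^{-1}e=(H_0-z)^{-1}e-f_0(z)(H-z)^{-1}\chi .$$

Apply $P=1_{[E-1,E+1]}(H)$ and integrate over $|z-E|=2$. The first term on the right drops out, and $\|P(H-z)^{-1}\|\le1$ on the circle. Thus $\|Pe\|\le4|f(E+i)|\,\|\chi\|$. ∎

*Proof of Theorem 1(iii).* Fix $l\in\mathbb Z$ and $\zeta\in\mathbb C^+$. By Lemma 2, $W_{k+l}(E_k+\zeta)$ has mean $\zeta-l+o(1)$. Its variance is at most $(k+l)\operatorname{Im}M/\operatorname{Im}\zeta\to0$. So the term $j=k+l$ of (5), shifted by $E_k$ and divided by $p_k$, gives $\lambda^{-l}\delta_l$ in the limit. We must show that distant indices $j$ contribute little.

Let $\sigma$ be the measure of $M$, let $\mu_{j,s}$ be that of $1/(s-W_j)$, and put $I_k=[E_k-1,E_k+1]$. For the moment, consider any $k$ with $k/q\in[\lambda/2,2\lambda]$ and $qp_k\le1$, and work at $z=E_k+i$. By Lemma 2,

$$w_j=O(1)-(j-k)(1+o(1)).$$

Hence there are constants $r_0,\delta>0$ such that Lemma 6 applies to $f=1/(s-W_j)$, with $|f(E_k+i)|\le2/|j-k|$, whenever $|j-k|>r_0$ and $|W_j-w_j|\le\delta|j-k|$.

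The summands of $W_j-w_j$ are bounded by $2$ and have variance $O(\theta_k/q)$. So, for every fixed $t>0$, the exponential Markov inequality gives

$$\mathbb P(|W_j-w_j|>\delta|j-k|)\le4\exp\big(-t|j-k|+C_t\,j/q\big).$$

Choose $t$ large, and use $p_j\le C^{|j-k|}p_k$, $\mathbb E\kappa=j\sigma$ and (7). For $r\ge r_0$ and $s\in\{0,1\}$, we find

$$\sum_{|j-k|>r}p_j\,\mathbb E\mu_{j,s}(I_k)\le C\theta_k\,\sigma([E_k-3,E_k+3])+C2^{-r}p_k.\tag{25}$$

Put $v_k=\sigma(I_k)/p_k$, and fix a small $a_0>0$. If $qp_k\le a_0$, Lemma 2 shows that the intervals $I_{k+l}$ with $|l|\le3$ cover $[E_k-3,E_k+3]$. Then (25), with $s=1$ and $r=r_0$, gives for large $q$

$$v_k\le C+Ca_0\max_{|l|\le3}v_{k+l},$$

where $C$ does not depend on $a_0$. If instead $a_0<qp_k\le Ca_0$, then $v_k\le2\operatorname{Im}M(E_k+i)/p_k\le C$, again by Lemma 2.

Start from an index as in (iii). Iterate the inequality until an index with $qp_k>a_0$ is reached, or at most $\lfloor\lambda q/10\rfloor$ times. Throughout this range we have the trivial bound $v_k\le1/p_k\le e^{Cq}$. If $a_0$ is small enough, the accumulated factor $(Ca_0)^{\lfloor\lambda q/10\rfloor}$ beats this bound. Thus $v_k=O(1)$, and likewise $v_{k+l}=O(1)$ for each fixed $l$.

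Now take $s=0$ in (25). Since $\theta_k\to0$, its right side is at most $(o(1)+C2^{-r})p_k$. The same holds for each $I_{k+l}$, and finitely many of these intervals cover any bounded neighbourhood of $E_k$. Letting $r\to\infty$ completes the proof. ∎

We can now compare with the earlier calculations. The harmonics $e^{2\pi imq\lambda}$ of Fortin's saddle points are present. In the crossover, their amplitudes are $P_m(a)e^{-2\pi^2am}$ and decay exponentially in $m$, in place of the $|m|^{-1/2}$ which produced the divergences in [5]. The atoms that $\nu$ has at every finite $q$ carry a vanishing fraction of the weight there.

For $\lambda\ne1$, equation (8) places the peaks of the comb at $k+\lambda/(\lambda-1)+o(1)$. This agrees with the Cayley tree formula reported in [3], and it gives a shift to the right in the upper tail, as observed in [4]. As a rough illustration at $q=20$, the amplitude $2e^{-2\pi^2qp_k}$ of the first harmonic rises from $0.03$ to $0.20$ between $k=11$ and $k=10$, and from $0.07$ to $0.24$ between $k=30$ and $k=31$. Biroli and Monasson report resolved peaks for $k\le10$ and $k\ge33$.

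Since (ii) holds for every $a>0$, peaks that are arbitrarily narrow compared with their spacing still consist almost entirely of absolutely continuous spectrum once $q$ is large enough. This is a statement about the infinite tree, and it does not contradict simulations at fixed $q$ and $N$. We have not located the mobility edges, which the crossover does not reach. Statement (iii) resolves the comb only on the scale of its period, and leaves open the fine shape and the spectral type of its individual peaks.
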